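\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf A Short Proof of the Nonconvex Guarantee for\\ Incentive-Aware Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In incentive-aware federated averaging, clients train a common model while playing a game that determines their aggregation weights. For nonconvex losses and a strongly monotone game, Maleki, Raghavan, and Yousefian bound the stationarity error, the distance to the Nash equilibrium, and the number of communication rounds. Their proof, like the standard analyses under bounded gradient dissimilarity, solves a recursive inequality for the consensus error. We give a proof in which no such inequality arises. The idea is to bound a larger quantity, namely the largest gradient norm of the global loss on the convex hull of the local models. This quantity controls the diameter of the hull directly, and one descent inequality then finishes the argument. We obtain the whole theorem with smaller constants in the stationarity bound, which now holds simultaneously for all convex combinations of the local models.
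\end{abstract}

\section{Introduction}

Federated averaging (FedAvg) trains a model by alternating local stochastic gradient steps with weighted averaging at a server~\cite{mcmahan}. When clients decide for themselves how much data to contribute, the weights become the outcome of a game~\cite{blum,murhekar}. The \texttt{IncentFedAvg} method of Maleki, Raghavan, and Yousefian~\cite{mry} takes one step toward the Nash equilibrium (NE) of this game in each round of training. Their main theorem~\cite[Thm.~4.6]{mry} gives error and complexity bounds for nonconvex losses and a strongly monotone game. Its proof, the only one known to us, uses seven lemmas. Two questions account for most of the work: (Q1) How much does the global loss decrease when gradients are evaluated at different local models? (Q2) How far apart can these models drift when the gradients are unbounded?

The usual answer to (Q1) is to follow a virtual average of the local models, as in the perturbed iterate analysis of Mania et al.~\cite{mania} and Stich~\cite{stich}. Yu, Yang, and Zhu~\cite{yyz} give a particularly short nonconvex version, consisting of a descent inequality and a Cauchy--Schwarz bound on the drift. It assumes uniformly bounded second moments of the stochastic gradients, so (Q2) does not arise there.

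For (Q2), analyses under bounded gradient dissimilarity move each local gradient to a reference point, either the server model or the virtual average, and apply the dissimilarity bound at that point. The move puts the drift on both sides of its own estimate. Karimireddy et al.~\cite{scaffold} unroll the resulting recursion, Wang et al.~\cite{fednova} sum and rearrange it, and the work in~\cite{mry} solves it by induction. A second feedback term, involving the gradient at the reference point, must then be absorbed in the descent inequality. When all clients share one objective, the error-feedback analysis of Stich and Karimireddy~\cite{sk} takes a more direct route: it measures progress at the local iterates and charges the drift to that progress. This is the closest precedent for our argument.

{\bf Contributions.}
(i) We prove \cite[Thm.~4.6]{mry} with no recursion for the drift. We measure progress by the largest gradient norm on the convex hull of the local models, which lets us apply the dissimilarity bound wherever a gradient is evaluated. The two elementary computations of~\cite{yyz} then suffice, without bounded gradients. The consensus recursion, the induction that solves it, and the separate second-moment lemma of~\cite{mry} are no longer needed.
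(ii) The same proof gives smaller constants and a guarantee that is uniform over the hull.
(iii) It also avoids two steps of the original proof that the stated hypotheses do not cover (Remark~\ref{rem:steps}).
The convex and merely monotone results of~\cite{mry} are separate theorems and are not treated here.

\noindent{\bf Notation.} We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\Pi_X$ for the Euclidean projection onto $X$, and $[m]\triangleq\{1,\ldots,m\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. In conditions on parameters, $1/0=\infty$ and $\ln 0=-\infty$.

\section{Problem formulation}

We recall the setting of~\cite{mry}. Client $i\in[m]$ chooses a participation level $N_i\in\mathcal N_i\triangleq[N_i^{\min},N_i^{\max}]$, where $N_i^{\min}\geq1$. It seeks to minimize $l_i(N)$, its cost minus its payoff at the profile $N\in\mathcal N\triangleq\prod_i\mathcal N_i$.

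\begin{assumption}[Strongly monotone game]\label{as:game}
Each $l_i$ is convex and differentiable in $N_i$. The map $F$ with components $F_i\triangleq\nabla_{N_i}l_i$ is $L_F$-Lipschitz and strongly monotone with modulus $\mu_F>0$.
\end{assumption}

It is classical that such a game has exactly one NE $N^*$, and that $N^*=\Pi_{\mathcal N}[N^*-\tilde\gamma F(N^*)]$ for every $\tilde\gamma>0$~\cite[Chs.~1--2]{fp}. With local losses $f_i(x)\triangleq\E_{\xi_i}[\tilde f_i(x,\xi_i)]$, the learning problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^n}\ f(x)\triangleq\sum_{i=1}^m p_i^*f_i(x),\qquad p_i^*\triangleq\frac{N_i^*}{\|N^*\|_1}.
\end{equation}
At iteration $k$, client $i$ holds a model $x_{i,k}$ and computes $g_{i,k}\triangleq\nabla\tilde f_i(x_{i,k},\xi_{i,k})$. Let $\mathcal F_k$ be generated by the initial model and the samples drawn before iteration $k$. As in the analysis of~\cite{mry}, the oracle conditions below are conditional on this history.

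\begin{assumption}\label{as:main}
(i) Every $f_i$, and hence $f$, is $L$-smooth. (ii) For some $\nu>0$ and all $i,k$, we have $\E[g_{i,k}\mid\mathcal F_k]=\nabla f_i(x_{i,k})$ and $\E[\|g_{i,k}-\nabla f_i(x_{i,k})\|^2\mid\mathcal F_k]\leq\nu^2$. (iii) $f^*\triangleq\inf f>-\infty$.
\end{assumption}

\section{Algorithm outline}

Algorithm~\ref{alg} restates the method. Each round has $H$ local steps, so round $r$ starts at iteration $T_r\triangleq rH$ and consists of the iterations $I_r\triangleq\{T_r,\ldots,T_{r+1}-1\}$. Its participation profile is $\hat N_r=(N_{i,r})_{i=1}^m$, with weights $p_{i,r}\triangleq N_{i,r}/\|\hat N_r\|_1$.

\begin{algorithm}[ht]
\caption{\texttt{IncentFedAvg}~\cite{mry}, strongly monotone setting}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a random model $\hat x_0$, a fixed profile $\hat N_0\in\mathcal N$, and stepsizes $\gamma,\tilde\gamma>0$
\For{$r=0,\ldots,R-1$}
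\State Each client $i$ sets $x_{i,T_r}:=\hat x_r$ and selects $\lceil N_{i,r}\rceil$ of its data points to sample from
\State Each client $i$ runs $x_{i,k+1}:=x_{i,k}-\gamma g_{i,k}$ for $k\in I_r$
\State Each client $i$ sets $N_{i,r+1}:=\Pi_{\mathcal N_i}[N_{i,r}-\tilde\gamma F_i(\hat N_r)]$
\State The server forms $\hat x_{r+1}:=\sum_{i}p_{i,r+1}x_{i,T_{r+1}}$ and broadcasts $(\hat x_{r+1},\hat N_{r+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

From now on, $x_{i,T_r}$ means the value after the reset in line 3. Thus
\begin{equation}\label{eq:updates}
x_{i,k}=\hat x_r-\gamma\sum_{t=T_r}^{k-1}g_{i,t}\quad(k\in I_r),\qquad
\hat x_{r+1}=\hat x_r-\gamma\sum_{t\in I_r}\sum_{i=1}^m p_{i,r+1}g_{i,t}.
\end{equation}

\section{Convergence analysis}

The guarantee in~\cite{mry} concerns the average $\bar x_k\triangleq\sum_i p_{i,r}x_{i,k}$, where $k\in I_r$. We consider all averages at once.

\begin{definition}\label{def:terms}
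For $k\in I_r$, let $C_k$ be the convex hull of $x_{1,k},\ldots,x_{m,k}$, and define
\[
M_k\triangleq\max_{y\in C_k}\|\nabla f(y)\|,\qquad
d_k\triangleq\operatorname{diam}C_k=\max_{i,j}\|x_{i,k}-x_{j,k}\|,\qquad
z_k\triangleq\sum_{i=1}^m p_{i,r+1}x_{i,k}.
\]
Also set $z_{T_R}\triangleq\hat x_R$.
\end{definition}

Both $\bar x_k$ and $z_k$ lie in $C_k$. By~\eqref{eq:updates}, for every $k\in I_r$, including the last one,
\begin{equation}\label{eq:z}
z_{T_r}=\hat x_r,\qquad z_{k+1}=z_k-\gamma\sum_{i=1}^m p_{i,r+1}g_{i,k}.
\end{equation}
The game enters only through the next lemma, which is \cite[Lemma~4.3]{mry}. Part (i) is the textbook contraction estimate for the projection method, and we give a shorter proof of part (ii). Put
\[
\rho\triangleq1-\tfrac12\mu_F\tilde\gamma,\qquad D\triangleq\|\hat N_0-N^*\|,\qquad \delta_r\triangleq\frac{(m-1)D}{\|N^*\|_1}\,\rho^r .
\]

\begin{lemma}\label{lem:game}
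Let Assumption~\ref{as:game} hold and $\tilde\gamma\leq\mu_F/L_F^2$. Then, for all $r$ and $i$, (i) $\|\hat N_r-N^*\|\leq D\rho^r$, and (ii) $|p_{i,r}-p_i^*|\leq\delta_r$.
\end{lemma}

\begin{proof}
Since $\mu_F\leq L_F$, we have $\rho\in[\frac12,1)$. Let $u\triangleq\hat N_r-N^*$.

\noindent(i) The projection is nonexpansive and $N^*$ is a fixed point of the update, so
\[
\|\hat N_{r+1}-N^*\|^2\leq\|u-\tilde\gamma(F(\hat N_r)-F(N^*))\|^2\leq(1-2\mu_F\tilde\gamma+L_F^2\tilde\gamma^2)\|u\|^2\leq\rho^2\|u\|^2 .
\]
(ii) Subtracting $N_i^*=p_i^*\|N^*\|_1$ from $N_{i,r}=p_{i,r}(\|N^*\|_1+\sum_ju_j)$ gives
\[
\|N^*\|_1(p_{i,r}-p_i^*)=(1-p_{i,r})u_i-p_{i,r}\textstyle\sum_{j\neq i}u_j .
\]
For $m=1$ this is zero. For $m\geq2$ it is a convex combination of two numbers of absolute value at most $(m-1)\|u\|$. Now apply (i).
\end{proof}

\subsection{Main results}

The last assumption limits the heterogeneity of the clients while allowing unbounded gradients~\cite{scaffold,mry}.

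\begin{assumption}[Bounded gradient dissimilarity]\label{as:bgd}
For some $G,B\geq0$ and every $x\in\mathbb R^n$, we have $\frac1m\sum_{i=1}^m\|\nabla f_i(x)\|^2\leq G^2+B^2\|\nabla f(x)\|^2$.
\end{assumption}

\begin{theorem}[Nonconvex loss, strongly monotone game]\label{thm:main}
Let Assumptions~\ref{as:game}, \ref{as:main}, and \ref{as:bgd} hold, and run Algorithm~\ref{alg} with $\tilde\gamma\leq\mu_F/L_F^2$. Given $\hat r\in\{0,\ldots,R-1\}$, let $k^*$ be uniform on $\{T_{\hat r},\ldots,T_R-1\}$ and independent of the run, and let $r^*$ be its round. Put
\[
\theta\triangleq\frac{\rho^{2\hat r}-\rho^{2R}}{(1-\rho^2)(R-\hat r)} .
\]

\noindent(i) [Error bounds] The two bounds below hold whenever
\begin{equation}\label{eq:conditions}
\gamma\leq\frac1L\min\Big\{1,\frac{\sqrt2}{\sqrt{153}\,mBH}\Big\}\qquad\text{and}\qquad
\hat r\geq\frac{\ln(17m^2\delta_0^2B^2)}{2\ln(1/\rho)} .
\end{equation}

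\noindent(i-1) [Optimality bound]
\begin{align*}
\E[\|\nabla f(\bar x_{k^*})\|^2]\leq\E[M_{k^*}^2]
&\leq\frac{6(\E[f(\hat x_{\hat r})]-f^*)}{\gamma(T_R-T_{\hat r})}+3L\gamma\nu^2\\
&\quad+9(\nu^2+mG^2)mL^2H^2\gamma^2+6m^2\delta_0^2G^2\theta .
\end{align*}

\noindent(i-2) [Equilibrium infeasibility bound] $\E[\|\hat N_{r^*}-N^*\|^2]\leq D^2\theta$.

\smallskip
\noindent(ii) [Communication complexity] Suppose $\hat f\triangleq\sup f<\infty$, and let $\varepsilon>0$. Define
\begin{gather*}
R_{1,\varepsilon}\triangleq\frac{(\hat f-f^*)^2+L^2\nu^4+m^2L^4H^4(\nu^2+mG^2)^2}{H\varepsilon^2},\\
R_{2,\varepsilon}\triangleq\frac{1}{\ln(1/\rho)}\ln\frac{\kappa^2D^2}{(1-\rho^2)L^2\varepsilon},\qquad
R_3\triangleq\frac{\ln(17m^2\delta_0^2B^2)}{\ln(1/\rho)},
\end{gather*}
where $\kappa\triangleq\max\{\sqrt{192}\,m(m-1)\|N^*\|_1^{-1}G,\,1\}$. Take $R\geq2$ even, $\gamma=(RH)^{-1/2}$, and $\hat r=R/2$. Then $\E[M_{k^*}^2]$ and $\E[\|\hat N_{r^*}-N^*\|^2]$ are both at most $\varepsilon$ as soon as
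\begin{equation}\label{eq:rounds}
R\geq\max\{936R_{1,\varepsilon},\ R_{2,\varepsilon},\ R_3,\ 77H(mBL)^2,\ 2L^2\}.
\end{equation}
In particular, for constant $H$, $R_\varepsilon=\mathcal O(\max\{R_{1,\varepsilon},R_{2,\varepsilon},R_3,H(mBL)^2,L^2/H\})$ rounds suffice.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~4.6]{mry}. That result has $\frac1{32}$ in place of $1$ in the minimum in~\eqref{eq:conditions}, and it bounds the gradient only at $\bar x_{k^*}$. Its coefficients are $16$, $8$, $\frac{153}{2}$, $16(1+2L\gamma)$ in place of $6$, $3$, $9$, $6$. The model at the start of round $\hat r$ is printed there as $\bar x_{\hat r}$; the telescoping sum in its proof shows that $\bar x_{T_{\hat r}}=\hat x_{\hat r}$ is meant. Its part (ii) also takes $H$ to be a constant, and the Appendix explains when this matters.
\end{remark}

\subsection{Analysis}

We work under the hypotheses of part (i) and consider rounds $r\geq\hat r$. We may assume $\E[f(\hat x_{\hat r})]<\infty$, since (i-1) is trivial otherwise. All expectations below are then finite. Indeed, $\|\nabla f\|^2\leq2L(f-f^*)$ and Assumption~\ref{as:bgd} make each $\nabla f_i(\hat x_{\hat r})$ square integrable. Assumption~\ref{as:main} passes this property to each successive $g_{i,k}$ and $x_{i,k}-\hat x_{\hat r}$, and smoothness then makes $M_k^2$ and $f(z_k)$ integrable.

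The purpose of $M_k$ is that Assumption~\ref{as:bgd} gives one bound on the whole hull:
\begin{equation}\label{eq:key}
\sum_{i=1}^m\|\nabla f_i(y)\|^2\leq m(G^2+B^2M_k^2)\qquad\text{for all }y\in C_k .
\end{equation}
We use it once at the local models and once at $z_k$.

\begin{lemma}[Diameter]\label{lem:diam}
$\displaystyle\sum_{k\in I_r}\E[d_k^2]\leq mH^2\gamma^2\sum_{k\in I_r}\big(\nu^2+mG^2+mB^2\E[M_k^2]\big)$.
\end{lemma}

\begin{proof}
For $k\in I_r$ and $i\neq j$, \eqref{eq:updates} and the Cauchy--Schwarz inequality give
\[
\|x_{i,k}-x_{j,k}\|^2=\gamma^2\Big\|\sum_{t=T_r}^{k-1}(g_{i,t}-g_{j,t})\Big\|^2\leq2(k-T_r)\gamma^2\sum_{t\in I_r}\sum_{\ell=1}^m\|g_{\ell,t}\|^2 .
\]
The right side does not depend on $i,j$, so it bounds $d_k^2$. By Assumption~\ref{as:main}(ii) and~\eqref{eq:key} at $y=x_{\ell,t}$, we have $\E[\|g_{\ell,t}\|^2]\leq\nu^2+mG^2+mB^2\E[M_t^2]$. Sum over $k$, using $\sum_{k\in I_r}2(k-T_r)\leq H^2$.
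\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
For $k\in I_r$,
\[
\E[M_k^2]\leq\tfrac4\gamma\E[f(z_k)-f(z_{k+1})]+2L\gamma\nu^2+6L^2\E[d_k^2]+4m^2\delta_r^2\big(G^2+B^2\E[M_k^2]\big).
\]
\end{lemma}

\begin{proof}
Write $w_i\triangleq p_{i,r+1}$, $a\triangleq\nabla f(z_k)$, and $v\triangleq\sum_iw_i\nabla f_i(x_{i,k})$. Given $\mathcal F_k$, the direction $\sum_iw_ig_{i,k}$ in~\eqref{eq:z} has mean $v$ and, by convexity of $\|\cdot\|^2$, variance at most $\nu^2$. Smoothness and $L\gamma\leq1$ yield
\begin{align}
\E[f(z_{k+1})\mid\mathcal F_k]&\leq f(z_k)-\gamma a^\top v+\tfrac\gamma2\|v\|^2+\tfrac12L\gamma^2\nu^2\notag\\
&=f(z_k)-\tfrac\gamma2\|a\|^2+\tfrac\gamma2\|v-a\|^2+\tfrac12L\gamma^2\nu^2.\label{eq:descent}
\end{align}
Next, by~\eqref{eq:problem},
\[
v-a=\sum_{i=1}^mw_i\big(\nabla f_i(x_{i,k})-\nabla f_i(z_k)\big)+\sum_{i=1}^m(w_i-p_i^*)\nabla f_i(z_k).
\]
The first sum has norm at most $Ld_k$. In the second, $|w_i-p_i^*|\leq\delta_{r+1}\leq\delta_r$ by Lemma~\ref{lem:game}. Hence Cauchy--Schwarz and~\eqref{eq:key} at $y=z_k$ give
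\begin{equation}\label{eq:bias}
\|v-a\|^2\leq2L^2d_k^2+2m^2\delta_r^2(G^2+B^2M_k^2).
\end{equation}
Finally, every point of $C_k$ is within $d_k$ of $z_k$, so $M_k^2\leq2\|a\|^2+2L^2d_k^2$. Take expectations, bound $\E[\|a\|^2]$ by~\eqref{eq:descent}, and insert~\eqref{eq:bias}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
The round $r^*$ is uniform on $\{\hat r,\ldots,R-1\}$, so $\E[\rho^{2r^*}]=\theta$.

\smallskip
\noindent(i-1) The first inequality holds because $\bar x_k\in C_k$. For the second, average Lemma~\ref{lem:descent} over $k=T_{\hat r},\ldots,T_R-1$ and apply Lemma~\ref{lem:diam}. The values of $f$ telescope, and $\delta_r\leq\delta_{\hat r}$, so
\begin{align*}
\E[M_{k^*}^2]&\leq\frac{4(\E[f(\hat x_{\hat r})]-f^*)}{\gamma(T_R-T_{\hat r})}+2L\gamma\nu^2+6(\nu^2+mG^2)mL^2H^2\gamma^2+4m^2\delta_0^2G^2\theta\\
&\quad+\big(6(mBHL\gamma)^2+4(mB\delta_{\hat r})^2\big)\,\E[M_{k^*}^2].
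\end{align*}
The conditions~\eqref{eq:conditions} give $(mBHL\gamma)^2\leq\frac2{153}$ and $(mB\delta_{\hat r})^2\leq\frac1{17}$. The last coefficient is therefore at most $\frac{48}{153}<\frac13$. Move that term to the left and multiply by $\frac32$.

\smallskip
\noindent(i-2) By Lemma~\ref{lem:game}(i), $\E[\|\hat N_{r^*}-N^*\|^2]\leq D^2\E[\rho^{2r^*}]=D^2\theta$.

\smallskip
\noindent(ii) The last three entries in~\eqref{eq:rounds} imply~\eqref{eq:conditions}. We have $\gamma(T_R-T_{\hat r})=1/(2\gamma)$ and $\gamma\leq1$. By Cauchy--Schwarz and $12^2+3^2+9^2=234$, the first three terms in (i-1) sum to at most
\[
\gamma\big(12(\hat f-f^*)+3L\nu^2+9mL^2H^2(\nu^2+mG^2)\big)\leq\varepsilon\sqrt{234R_{1,\varepsilon}/R}\leq\varepsilon/2 .
\]
From $R\geq R_{2,\varepsilon}$ and $R\geq2L^2$ we obtain
\[
\kappa^2D^2\theta\leq\frac{2\kappa^2D^2\rho^R}{(1-\rho^2)R}\leq\frac{2L^2\varepsilon}{R}\leq\varepsilon .
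\]
Since $192m^2\delta_0^2G^2\leq\kappa^2D^2$, the fourth term in (i-1) is at most $\varepsilon/32$. Since $\kappa\geq1$, the bound in (i-2) is at most $\varepsilon$.\hfill$\square$

\begin{remark}\label{rem:steps}
The proof avoids two difficulties in~\cite{mry}. First, the consensus recursion \cite[Lemma~4.13]{mry} is solved under the condition $\gamma\leq1/(\sqrt3HL)$, which the hypotheses of the theorem do not imply when $mB$ is small and $H$ is large. Lemma~\ref{lem:diam} uses no stepsize condition. Second, \cite[Lemma~4.2]{mry} ends round $r$ by averaging with $p_{i,r}$, whereas the algorithm uses $p_{i,r+1}$. Here both averages lie in $C_k$, so we can descend along one and draw conclusions about the other. If the server uses $p_{i,r}$ instead, our proof applies with $w_i=p_{i,r}$ and $z_k=\bar x_k$.
\end{remark}

\section{Conclusions}

The nonconvex guarantee for \texttt{IncentFedAvg} follows from the contraction of the game, a diameter bound, and a descent inequality. Measuring stationarity on the convex hull of the local models removes the consensus recursion and strengthens the conclusion. Lemmas~\ref{lem:diam} and~\ref{lem:descent} use nothing about the game beyond a bound on the error in the weights, so they also apply to other deterministic participation dynamics.

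\section*{APPENDIX}

\subsection*{Supplementary material: dependence on $H$}

This discussion is not needed for the proof. In passing from~\eqref{eq:rounds} to the $\mathcal O$-bound, we used that $H$ is a constant only to write $2L^2=\mathcal O(L^2/H)$. The entry $2L^2$ is redundant in two cases:
\begin{itemize}
\item If $mB\sqrt H\geq\frac16$, and in particular if $B\geq1$, then $77H(mBL)^2\geq2L^2$.
\item If $\varepsilon\leq mLH^{3/2}(\nu^2+mG^2)$, and so for all small $\varepsilon$, then $R_{1,\varepsilon}\geq L^2$.
\end{itemize}
In either case the $\mathcal O$-bound holds with an absolute constant, up to rounding $R$ to an even integer.

No absolute constant works for all parameters. Take $m=1$, $f\equiv0$, $G=B=0$, $L=\sqrt H$, $\nu=H^{-2}$, and $\varepsilon=1/H$. For the game, take $\mathcal N=[1,2]$, $F(N)=N-1$, $\mu_F=L_F=1$, $\tilde\gamma=\frac12$, and $\hat N_0=2$. All five entries in the $\mathcal O$-bound are then at most $3$. However, $\hat N_r-N^*=2^{-r}$, so an equilibrium error of at most $\varepsilon$ requires $R\geq\log_4H$.

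\end{document}
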